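\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\title{A short proof of conditioning estimates for Free Knot Splines and shallow univariate ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares approximation on $[0,1]$ by a continuous piecewise linear function with $N$ prescribed knots, written either as a Free Knot Spline (FKS) or as a shallow ReLU neural network (NN) with unit inner weights. Appella, Arridge, Budd, Deveney and Kreusser state that the normal equations have condition number $\cO(1)$ in the first form and $\cO(N^4)$ in the second, and prove this for uniform knots by diagonalising two Toeplitz matrices. We give a short proof based on the formula for the integral of the square of a linear function. It yields both estimates whenever the ratio of the largest to the smallest knot spacing is bounded, and we show that they cannot both hold otherwise. The same formula shows that the ReLU Gram matrix has condition number at least $\lfloor N/5\rfloor^4$ for every choice of knots.
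\end{abstract}

\section{Introduction}

\subsection{Overview}

A continuous piecewise linear function of one variable can be described by its values at the knots or by the jumps in its slope. The values are the weights of a {\em free knot spline} (FKS), and the jumps are the coefficients of a shallow {\em ReLU neural network} (NN). Once the knots have been chosen, fitting either set of parameters to a target function is a linear least squares problem. The main theoretical result of Appella, Arridge, Budd, Deveney and Kreusser \cite[Lemma 6.1]{AABDK} compares these two problems: with $N$ knots, the normal equations have condition number $\cO(1)$ for the FKS and $\cO(N^4)$ for the ReLU NN. The second estimate is used to explain slow training, so a full proof should bound this condition number from below as well as from above.

The proof in \cite{AABDK} is for uniform knots and zero end values. It writes the ReLU problem in terms of two tri-diagonal Toeplitz matrices, quotes their eigenvalues, and uses the fact that they share their eigenvectors. For other knots the rate $N^4$ is supported by numerical evidence.

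\subsubsection{Classical estimates for splines}

The Gram matrix of the FKS basis is the mass matrix of linear finite elements. It is standard to bound its eigenvalues one cell at a time, see Wathen \cite{Wathen}, and we do the same. The inverse inequality, which bounds the slope of a linear function by its $L_2$ norm, is equally standard.

\subsubsection{Estimates for ReLU NNs}

For uniform knots, Hong, Siegel, Tan and Xu \cite{HSTX} had already found the order of every eigenvalue of the ReLU Gram matrix, and hence the rate $N^4$, through its relation to finite element matrices.

The closest work on upper bounds is that of Cai, Doktorova, Falgout and Herrera \cite{CDFH2}, who obtain $\cO(N/h^3)$ for knots with smallest spacing $h$. As we recall their argument, which is elementary, it bounds the largest eigenvalue by the Cauchy--Schwarz inequality and reaches the smallest through the nodal values and the norm of a banded change of basis matrix. We keep the first of these steps. In place of the second we compare the coefficients with the slopes, a device which we recall from their treatment of the stiffness matrix in \cite{CDFH1}.

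Lower bounds for non-uniform knots have needed more machinery. Zhang, Zhao, Zhong and Zhou \cite{ZZZZ} obtain $\Omega(N^3)$ for nearly uniform knots by comparison with an integral operator. They remark that a sharp lower bound for uneven knots is difficult, and they expect, as do the authors of \cite{AABDK}, that uneven knots are worse than uniform ones. Liu, Mao and Xu \cite{LMX} use dyadic Fourier estimates to treat smoothly localised neurons in any dimension, with sharp orders for quasi-uniform parameters. We instead compare two Rayleigh quotients. This is a familiar device, used for example in \cite{Local} to obtain a fourth power lower bound for the Hessian of a different ReLU regression problem.

\subsection{Contributions}

We prove the FKS bound and both ReLU bounds from a single identity on one interval. The proof needs no eigenvalue formula, no explicit change of basis matrix and no asymptotic expansion, and it treats uniform and non-uniform knots together.

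For the upper bounds, whose orders were known, the gain is brevity: the estimate of the smallest ReLU eigenvalue takes one line. The main simplification is in the lower bound, where spectral analysis is replaced by two test functions and the pigeonhole principle. This gives the order $N^4$ as a lower bound for {\em all} knots, which to our knowledge is new. It confirms the expectation of \cite{AABDK,ZZZZ} up to a constant factor.

Lemma 6.1 of \cite{AABDK} is worded without any condition on the knots, and in that generality its upper bounds are false. We show that they hold together if and only if the ratio of the largest to the smallest spacing is bounded. Our proof therefore covers every family of knots for which the lemma is true.

\subsection{Outline}

Section 2 describes the two representations and their normal equations. Section 3 contains the theorem and its complete proof. Section 4 gives further results on uniform and non-uniform knots, none of which is needed for that proof, and Section 5 concludes. An example with graded knots is given in the appendix.

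\section{The ReLU NN and FKS representations}

\subsection{Knots, weights and coefficients}

Let $N\ge5$, $n=N-1$ and $0=k_0<k_1<\dots<k_n=1$. The cell $[k_{i-1},k_i]$ has length $h_i$, and we set
$$h=\min_{1\le i\le n}h_i,\qquad \rho=\max_{1\le i\le n}h_i/h .$$
We call $\rho$ the {\em mesh ratio}. Since the lengths sum to one, $1/h\le\rho n$. Let $\phi_i$ be the hat function equal to one at $k_i$ and to zero at the other knots. Its support has length $s_i=h_i+h_{i+1}$, where $h_0=h_{n+1}=0$.

A continuous function $y$ which is linear on each cell and has $y(0)=0$ can be written in the two forms
\begin{equation}
y(x)=\sum_{i=1}^{n}w_i\phi_i(x)=\sum_{i=0}^{n-1}c_i\,(x-k_i)_+,\qquad w_i=y(k_i),\qquad c_i=m_{i+1}-m_i ,
\label{rep}
\end{equation}
where $m_i$ is the slope of $y$ on the $i$th cell and $m_0=0$. We treat two choices of unknowns together. The lemma in \cite{AABDK} is posed for the first, and the calculation there is carried out for the second.
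\begin{itemize}
\item[(A)] The unknowns are $\bw=(w_1,\dots,w_n)$ or $\bc=(c_0,\dots,c_{n-1})$. We put $g_i(x)=(x-k_i)_+$.
\item[(B)] We also require $y(1)=0$, which eliminates $w_n$ and $c_0$. The unknowns are $\bw=(w_1,\dots,w_{n-1})$ or $\bc=(c_1,\dots,c_{n-1})$. We put $g_i(x)=(x-k_i)_+-(1-k_i)x$.
\end{itemize}
Sums, maxima and minima without a stated range run over the unknowns. In both cases $y=\sum c_ig_i$ and $|g_i(x)|\le x$ on $[0,1]$. In case (B) this is because $g_i(x)$ is the difference of two numbers in $[0,x]$.

\subsection{The normal equations}

We write $\|\cdot\|$ for the norm of $L_2(0,1)$, $|\cdot|$ for the Euclidean norm and $\kappa$ for the spectral condition number. The normal equations for minimising $\|y-u\|^2$, for a target function $u$, have the Gram matrices $M=(\langle\phi_i,\phi_j\rangle)$ for the FKS and $G=(\langle g_i,g_j\rangle)$ for the ReLU NN.

In \cite{AABDK} the term refers to the normal equations of the linear system $M\bw={\mathbf u}$, where $u_i=\langle u,\phi_i\rangle$. The two matrices are then $M^TM$ and $H=\tilde M^T\tilde M$, where $\tilde M$ is defined by $\tilde M\bc=M\bw$. We cover both meanings. All four matrices are symmetric and positive definite, so their extreme eigenvalues are the extreme values of their Rayleigh quotients, and
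\begin{equation}
\bw^TM\bw=\|y\|^2=\bc^TG\bc,\qquad \bc^TH\bc=|M\bw|^2 .
\label{forms}
\end{equation}

\section{Conditioning of the two representations}

\subsection{Overview}

Our result is the following.

\begin{theorem}\label{main}
For any $N\ge5$ knots, in either case (A) or case (B),
$$\kappa(M)\le3\,\frac{\max s_i}{\min s_i}\le6\rho,\qquad \lfloor N/5\rfloor^4\le\kappa(G)\le16\rho^3N^4 .$$
Moreover $\kappa(M^TM)=\kappa(M)^2$ and $\kappa(G)/\kappa(M)\le\kappa(H)\le\kappa(M)\kappa(G)$. Hence if $\rho$ is bounded, and in particular for uniform knots, the normal equations in either sense have condition number $\cO(1)$ for the FKS and $\Theta(N^4)$ for the ReLU NN.
\end{theorem}

For the proof, suppose that $y$ is linear on an interval $I$ of length $\ell$, with end values $a,b$ and slope $m$. Then
\begin{equation}
\int_Iy^2\,dx=\frac{\ell}{4}(a+b)^2+\frac{\ell}{12}(a-b)^2\;\ge\;\frac{\ell^3m^2}{12}.
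\label{cell}
\end{equation}
We apply this to single cells for the upper bounds, and to one long interval for the lower bound.

\subsection{The upper bounds}

As $(a+b)^2+(a-b)^2=2(a^2+b^2)$, the integral in (\ref{cell}) lies between $\ell(a^2+b^2)/6$ and $\ell(a^2+b^2)/2$. Summing over the cells gives
\begin{equation}
\frac16\sum s_iw_i^2\le\|y\|^2\le\frac12\sum s_iw_i^2 .
\label{fks}
\end{equation}
Since $h\le s_i\le2\rho h$, this proves the bound on $\kappa(M)$.

For the ReLU NN, (\ref{rep}) and the inequality in (\ref{cell}) give
\begin{equation}
|\bc|^2\le\sum_{i=0}^{n-1}(m_{i+1}-m_i)^2\le4\sum_{i=1}^nm_i^2\le\frac{48}{h^3}\,\|y\|^2 .
\label{relu}
\end{equation}
By the Cauchy--Schwarz inequality $y(x)^2\le nx^2|\bc|^2$, so $\|y\|^2\le n|\bc|^2/3$. Therefore $\kappa(G)\le16n/h^3\le16\rho^3N^4$.

\subsection{The lower bound}\label{sec:lower}

Put $q=\lfloor N/5\rfloor$ and $p=N-4q\ge N/5\ge q$. Take $c_i=1$ at the $p$ middle knots, $2q\le i\le n-2q$, and set the other entries of $\bc$ to zero. Then $y$ is linear on the first $2q$ cells and on the last $2q$ cells, and the two slopes differ by $p$. On one of these two intervals, say $I$ of length $\ell$, the slope has modulus at least $p/2$. As $|\bc|^2=p$, (\ref{cell}) gives
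\begin{equation}
\lmax(G)\ge\frac{p\,\ell^3}{48}.
\label{big}
\end{equation}
Now divide $I$ into $q$ pairs of adjacent cells. Some pair $[k_{j-1},k_{j+1}]$ has length $s_j\le\ell/q$. The function $y=\phi_j$ vanishes at $0$ and $1$, and has $\|y\|^2=s_j/3$ and $|\bc|\ge|c_j|=1/h_j+1/h_{j+1}\ge4/s_j$. Hence
\begin{equation}
\lmin(G)\le\frac{s_j^3}{48}\le\frac{\ell^3}{48\,q^3}.
\label{small}
\end{equation}
On dividing, the unknown length $\ell$ cancels and $\kappa(G)\ge pq^3\ge q^4$.

\subsection{The second form of the normal equations}

Since $M$ is symmetric and positive definite, $\kappa(M^TM)=\kappa(M)^2$, and (\ref{forms}) gives
\begin{equation}
\lmin(M)\,\bc^TG\bc\le\bc^TH\bc\le\lmax(M)\,\bc^TG\bc .
\label{GH}
\end{equation}
So $\kappa(H)$ and $\kappa(G)$ differ by a factor of at most $\kappa(M)$. This completes the proof of Theorem \ref{main}. \hfill$\square$

\section{Refinements and generalisations}

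\subsection{Uniformly spaced knots}

For uniform knots in case (B), the calculation in \cite{AABDK} also gives $\kappa(M)\to3$ and $\kappa(\tilde M)\sim12N^2/\pi^2$. These constants are not part of the lemma, but they can be recovered from our estimates.

Here $h=1/n$, and by (\ref{fks}) the eigenvalues of $M$ lie in $[h/3,h]$. Then (\ref{relu}) and (\ref{GH}) give $|M\bw|\ge h^2|\bc|/12$. In the other direction we use the identity in (\ref{cell}), Wirtinger's inequality $\pi\|y\|\le\|y'\|$ for $y(0)=y(1)=0$, and the formula $\|y'\|^2=-\bc^T\bw$ given by summation by parts. These show that
$$h|\bw|^2=\|y\|^2+\frac{h^2}{6}\|y'\|^2\le\Big(\frac1{\pi^2}+\frac{h^2}6\Big)|\bc|\,|\bw| .$$
As $|M\bw|\le h|\bw|$, we conclude that
$$\frac{h^2}{12}\le\frac{|\tilde M\bc|}{|\bc|}\le\frac1{\pi^2}+\frac{h^2}6 .$$
For $w_i=(-1)^i$ we have $c_i=-4w_i/h$ and $(M\bw)_i=hw_i/3$, except at the two extreme indices, where the values are $-3w_i/h$ and $hw_i/2$. For $w_i=\sin\pi k_i$ we have $\bc=\frac2h(\cos\pi h-1)\bw$ and $M\bw=\frac h3(2+\cos\pi h)\bw$. These two vectors attain the bounds for $M$ and for $\tilde M$ asymptotically, and both constants follow.

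\subsection{Non-uniformly spaced knots}

Suppose that the knots equidistribute a continuous monitor function $\mu>0$ on $[0,1]$, so that $\mu$ has the same integral over each cell. Then $\rho\le\max\mu/\min\mu$ for all $N$, and Theorem \ref{main} gives the orders $\cO(1)$ and $\Theta(N^4)$. This applies to the monitor function $(\epsilon+(u'')^2)^{1/5}$ of \cite{AABDK} whenever $\epsilon>0$ and $u\in C^2[0,1]$. We now show that the condition on $\rho$ cannot be weakened.

\begin{proposition}\label{nec}
Consider a family of knot sets with $N\to\infty$, in either case (A) or case (B). If $\kappa(M)=\cO(1)$ and one of $\kappa(G)$, $\kappa(H)$ is $\cO(N^4)$, then $\rho=\cO(1)$.
\end{proposition}

{\em Proof.} By (\ref{GH}), $\kappa(G)=\cO(N^4)$ under either assumption. Since $M_{ii}=s_i/3$, the numbers $s_1,\dots,s_{n-1}$ agree to within a factor $\kappa(M)$. Their sum lies in $[1,2]$, so each is $\Theta(1/N)$. In particular every cell has length $\cO(1/N)$. The length $\ell$ in (\ref{big}) is a sum of $q$ of these numbers, so $\lmax(G)=\Omega(N)$.

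Let $k_j$ be an interior knot at one end of a shortest cell. For $y=\phi_j$ we have $|c_j|\ge1/h$, so $\lmin(G)\le s_jh^2/3=\cO(h^2/N)$. It follows that $N^2/h^2=\cO(\kappa(G))=\cO(N^4)$. Hence $1/h=\cO(N)$ and $\rho=\cO(1)$. \hfill$\square$

When $\rho$ is large the comparison (\ref{GH}) loses information. However, the two test functions of Section \ref{sec:lower} can be applied to $H$ directly.

\begin{proposition}
For any $N\ge5$ knots, in either case (A) or case (B), $\kappa(H)\ge\frac13\lfloor N/5\rfloor^4$.
\end{proposition}

{\em Proof.} The first test function does not change sign. In case (A) it is a sum of ReLU functions, and in case (B) it is convex with zero end values. As the entries of $M$ are non-negative,
$$\sqrt N\,|M\bw|\ge\sum|(M\bw)_i|\ge\frac13\sum s_i|w_i|=\frac23\int_0^1|y|\,dx\ge\frac23\cdot\frac p2\cdot\frac{\ell^2}2=\frac{p\,\ell^2}6 .$$
With $|\bc|^2=p\ge N/5$ this gives $\lmax(H)\ge\ell^4/180$. For $y=\phi_j$ we have $|M\bw|\le\sum_iM_{ij}\le\int_0^1\phi_j\,dx=s_j/2$ and $|\bc|\ge4/s_j$. Hence $\lmin(H)\le s_j^4/64\le\ell^4/(64q^4)$, and $\kappa(H)\ge64q^4/180\ge q^4/3$. \hfill$\square$

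For the FKS, a large mesh ratio is harmless after rescaling. If $D={\rm diag}(s_i)$, then (\ref{fks}) gives the classical bound $\kappa(D^{-1/2}MD^{-1/2})\le3$ for all knots \cite{Wathen}. Park, Xu and Xu \cite[Remark 3.3]{PXX} use this scaling to precondition the ReLU problem.

\subsection{An unknown value at the origin}

The full representation in \cite{AABDK} adds a term $w_0\phi_0$ to both sums in (\ref{rep}). Suppose that $w_0$ is included among the unknowns of case (A). Then (\ref{fks}) and (\ref{GH}) hold with the same proofs. By (\ref{fks}), the quantities $\|y\|^2$ and $h_1w_0^2/3+\|y-w_0\phi_0\|^2$ both lie between $\frac16\sum s_iw_i^2$ and $\frac12\sum s_iw_i^2$. So the quadratic form of the enlarged ReLU Gram matrix is within a factor $3$ of that of ${\rm diag}(h_1/3,G)$. Since $h^3/48\le h_1/3\le n/3$, both bounds on $\kappa(G)$ in Theorem \ref{main} carry over with the loss of a factor of at most $9$.

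\section{Conclusions}

The difference in conditioning between the FKS and the shallow ReLU NN follows from the identity (\ref{cell}). On a single cell it controls the end values and the slope, which gives the upper bounds. On a long interval it shows that many slope jumps of the same sign produce a large function, whereas a narrow hat in that interval is a small function with large slope jumps. The orders $\cO(1)$ and $\cO(N^4)$ hold together exactly when the mesh ratio is bounded, and no placement of the knots brings the ReLU condition number below order $N^4$. We have not determined which knots minimise it for a given $N$.

\appendix

\section{Example on graded knots}

Both upper bounds in \cite[Lemma 6.1]{AABDK} can fail for knots of practical interest. For the target function $u(x)=x^{2/3}$, the equidistributed knots found in \cite{AABDK} are $k_i=(i/n)^r$ with $r=15/7$. Here $h=n^{-r}$, $s_1=(2/n)^r$ and $s_{n-1}\ge1/n$, and every cell has length at most $r/n$. The diagonal entries of $M$ and Theorem \ref{main} give
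$$2^{-r}n^{r-1}\le s_{n-1}/s_1\le\kappa(M)\le6\rho\le6r\,n^{r-1}.$$
The lengths of the two end intervals in Section \ref{sec:lower} tend to $(2/5)^r$ and $1-(3/5)^r$, so (\ref{big}) gives $\lmax(G)=\Omega(N)$. The test function $\phi_1$ gives $\lmin(G)\le s_1^3/48$, as in (\ref{small}). Combining these with $\kappa(G)\le16n/h^3$, we obtain
$$\kappa(M)=\Theta(N^{8/7}),\qquad\kappa(G)=\Theta(N^{52/7}).$$
By Theorem \ref{main} we also have $\kappa(M^TM)=\Theta(N^{16/7})$ and $\kappa(H)=\Omega(N^{44/7})$. So for these knots the bounds $\cO(1)$ and $\cO(N^4)$ fail for both forms of the normal equations.

\end{document}
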